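\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}[1]{\mathrm{I}[#1]}
\DeclareMathOperator{\artanh}{artanh}

\title{From Z-Channels to Symmetric Channels: A Single Phase Transition in the Double-Sided Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The double-sided Information Bottleneck asks how much mutual information two separately encoded views can share when each encoder obeys a rate constraint. For a doubly symmetric binary source with crossover probability $p$, Z-channels are optimal at $p=0$, while binary symmetric channels are optimal to leading order as $p\to1/2$. The passage from one regime to the other has remained open. We prove that, for every nontrivial pair of rates, symmetry breaks exactly once. Above a positive threshold, symmetric channels are the unique optimum among encoders with arbitrary alphabets. Below it, every optimum is a pair of binary channels skewed in opposite directions. This confirms the threshold conjecture of Dikshtein, Ordentlich and Shamai. We also show that the threshold never exceeds $0.02$, and that it exceeds $0.015$ at some rates. A formula conjectured by Westover and O'Sullivan in 2008 is therefore true for $0.02\le p\le1/2$ and false for $p\le0.015$. The proof treats each rate as a Jensen--Shannon divergence and determines the sign of the Jacobian of a joint range over Bernoulli pairs.
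\end{abstract}

\section{Introduction}
Many representation learning methods compress two correlated views $X$ and $Y$ separately, and ask that the resulting codes $U$ and $V$ remain informative about each other. The best trade-off, measured by Mutual Information (MI), is the double-sided Information Bottleneck function \cite{dos},
\begin{equation}\label{eq:R}
R(C_u,C_v,p)\doteq\max\big\{\MI{U;V}\;:\;U-X-Y-V,\ \ \MI{X;U}\le C_u,\ \ \MI{Y;V}\le C_v\big\}.
\end{equation}
Here $U-X-Y-V$ is a Markov chain and the alphabets of $U$ and $V$ are arbitrary. We study the basic case of a doubly symmetric binary source: $X$ and $Y$ are uniform on $\{-1,1\}$ and differ with probability $p\in[0,1/2)$. Logarithms are natural.

When only one view is compressed, Mrs.\ Gerber's Lemma \cite{wz} shows that a binary symmetric channel (BSC) is optimal. Westover and O'Sullivan \cite{wo} conjectured the same for two encoders, that is,
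\begin{equation}\label{eq:WO}
R(C_u,C_v,p)=\log2-h(\epsilon_u*p*\epsilon_v),
\end{equation}
where $h$ is the binary entropy, $x*y\doteq x(1-y)+y(1-x)$, and $\epsilon_u,\epsilon_v\in[0,1/2]$ solve $h(\epsilon_u)=\log2-C_u$ and $h(\epsilon_v)=\log2-C_v$. The formula fails at $p=0$ \cite{ppm}. Dikshtein, Ordentlich and Shamai \cite{dos} proved it to leading order as $p\to1/2$, and conjectured that it is exact beyond a rate-dependent threshold. Pichler \cite{pichler} recently settled the case $p=0$, as well as a convexified form of \eqref{eq:WO}. To our knowledge, there is still no $p\in(0,1/2)$ for which \eqref{eq:WO} has been proved at all rates.

Our main result is that all rates $C_u,C_v\in(0,\log2)$ admit a threshold $\theta(C_u,C_v)>0$ such that
\begin{equation}
\text{Eq.~\eqref{eq:WO} holds}\quad\Longleftrightarrow\quad p\ge\theta(C_u,C_v).
\end{equation}
We also locate the largest of these thresholds within a narrow window,
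\begin{equation}\label{eq:window}
0.015<\sup_{C_u,C_v}\theta(C_u,C_v)\le0.02 .
\end{equation}
Two percent of noise between the views is thus enough to make symmetric encoders exactly optimal at every rate.

We start from the argument by which Dorent, Golland and Wells \cite{dgw} bound the Kullback--Leibler divergence in terms of the Jensen--Shannon divergence (JSD). They reduce the joint range of the two divergences to Bernoulli pairs and show that a Jacobian never vanishes. This pushes the extremal pairs to an edge of the parameter square, and the pairs on that edge are Z-channels. In \eqref{eq:R}, each rate is a JSD and each encoder has its own Jacobian. Either Jacobian can vanish. We show that, for $p\ge0.02$, they vanish together only when both encoders are symmetric.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:range} recasts the problem as a joint range. Section~\ref{sec:main} develops the three steps of the argument and states the theorem. Section~\ref{sec:tight} examines tightness, and Section~\ref{sec:concl} concludes. The proofs are in the appendix.

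\section{Related work}\label{sec:related}
\textbf{One encoder:} The Information Bottleneck \cite{tishby} is the case $V=Y$ of \eqref{eq:R}. Witsenhausen and Wyner \cite{ww} solved such problems through convex envelopes over posterior distributions, and we use their Lagrangian viewpoint for each encoder separately. With two encoders the objective is bilinear in the laws of the posteriors. Each BSC is then a best response to the other, but this does not make the pair optimal.

\textbf{Two encoders:} Compression of both variables appears in the multivariate bottleneck \cite{friedman} and in co-clustering \cite{dhillon}. The function \eqref{eq:R} gives the classical achievability bounds for distributed testing against independence \cite{han}, pattern recognition \cite{wo} and distributed clustering \cite{ppm}. Pichler, Piantanida and Matz \cite{ppm} record a counterexample to \eqref{eq:WO} at $p=0$, which they attribute to a MathOverflow post. They conjectured that \eqref{eq:WO} survives after taking concave envelopes in the rates. Dikshtein et al.\ \cite{dos} studied \eqref{eq:R} without this convexification. In addition to the expansion at $p=1/2$, they gave a reduction to binary outputs and numerical evidence for the threshold. They also conjectured that a Z-channel and its mirror image are optimal at $p=0$.

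\textbf{Recent progress:} The closest result is due to Pichler \cite{pichler}. For binary $U$ and $V$, he proved the convexified conjecture for every $p$, and the Z-channel conjecture at $p=0$, the latter with certified computations. The convexified statement holds on both sides of the transition and so cannot detect it. For instance, at small equal rates the right-hand side of \eqref{eq:WO} is quadratic in the rate, whereas its concave envelope is at least linear. Our new results concern the function \eqref{eq:R} itself for $p>0$. Our method also recovers his maximum at $p=0$ without computation.

\textbf{Joint ranges:} Harremo\"es and Vajda \cite{hv} proved that the joint range of two $f$-divergences is the convex hull of its Bernoulli part, and studied its boundary through Jacobians. Dorent et al.\ \cite{dgw} carried this out for the JSD and the Kullback--Leibler divergence. We apply the method to two joint ranges at once, each depending on the point chosen in the other.

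\section{The bottleneck as a joint range of $f$-divergences}\label{sec:range}
Fix $C_u,C_v\in(0,\log2)$ and let $\rho\doteq1-2p\in(0,1]$. On $[-1,1]$, define the continuous functions
\begin{equation}
g(x)\doteq x+(1-x)\log(1-x)=\sum_{k\ge2}\frac{x^k}{k(k-1)},\qquad c(x)\doteq\frac{g(x)+g(-x)}2 .
\end{equation}
They satisfy $g''(x)=1/(1-x)$, $c''(x)=1/(1-x^2)$ and $c(x)=\log2-h(\frac{1-x}2)$.

As is standard for binary inputs, we describe the encoders by their posterior means,
\[
S\doteq\E[X\mid U],\qquad T\doteq-\E[Y\mid V].
\]
The minus sign simplifies later formulas. The law of $U$ given $X=x$ has density $1+xS$ with respect to $p_U$, and that of $V$ given $Y=y$ has density $1-yT$ with respect to $p_V$. Hence $p_{UV}$ has density $1-\rho ST$ with respect to $p_U\otimes p_V$. \emph{From now on, expectations treat $S$ and $T$ as independent.} Since both are centered,
\begin{equation}\label{eq:rep}
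\MI{X;U}=\E\,c(S),\qquad\MI{Y;V}=\E\,c(T),\qquad\MI{U;V}=\E\,g(\rho ST).
\end{equation}
Every centered law on $[-1,1]$ comes from an encoder, and we identify encoders that give the same law. By weak compactness, the maximum in \eqref{eq:R} is attained.

Let $s,t\in(0,1)$ solve $c(s)=C_u$ and $c(t)=C_v$. The two BSCs correspond to $S=\pm s$ and $T=\pm t$, which we call the \emph{symmetric pair}. Its value $c(\rho st)$ is the right-hand side of \eqref{eq:WO}.

The rate $\E\,c(S)$ is the JSD between $p_{U|X=1}$ and $p_{U|X=-1}$. For fixed $T$, the objective is $\E F(S)$ with
\begin{equation}
F(x)\doteq\E\,g(\rho xT).
\end{equation}
As $F$ is convex and $F(0)=0$, this is another $f$-divergence between the same two laws. An optimal encoder therefore lies on the upper boundary of a joint range. We need the following form of the Bernoulli reduction of \cite{hv,dos}, which applies to every maximizer.

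\begin{lemma}\label{lem:binary}
At every maximizer of \eqref{eq:R}, both rate constraints hold with equality, and
\[
S\in\{-a,b\},\qquad T\in\{-a',b'\}
\]
for some $a,b,a',b'\in(0,1]$. If $\rho<1$, these four numbers are smaller than $1$.
\end{lemma}

\section{Optimal encoders become symmetric at a single noise threshold}\label{sec:main}

\subsection{Sign of the Jacobian}
Fix $T\in\{-a',b'\}$, with $a',b'<1$ if $\rho=1$, and consider the mapping
\[
\phi:(a,b)\in(0,1)^2\longmapsto\big(\E\,c(S),\ \E F(S)\big),\qquad S\in\{-a,b\},\quad\E S=0 .
\]
The diagonal $a=b$ consists of BSCs, and the edges $a=1$ and $b=1$ consist of Z-channels. We measure the asymmetry of the two encoders by their \emph{skews},
\begin{equation}\label{eq:skew}
\tau\doteq\frac{\rho(b-a)}{1-\rho^2ab},\qquad\tau'\doteq\frac{\rho(b'-a')}{1-\rho^2a'b'},
\end{equation}
which lie in $(-1,1)$. Let $P\doteq\rho^2a'b'$. Since $T=b'$ with probability $a'/(a'+b')$,
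\begin{equation}\label{eq:F2}
F''(x)=\frac{P}{(1-\rho b'x)(1+\rho a'x)}=\frac{P}{P(1-x^2)+(1-P)(1-\tau'x)} .
\end{equation}

The \emph{centroid} of a positive function $f$ on $[-a,b]$ is $\int xf/\int f$. Let $\bar m$ be the centroid of $c''$. For $P\in[0,1)$ and $|\eta|<1$, let $m(P,\eta)$ be the centroid of $1/[P(1-x^2)+(1-P)(1-\eta x)]$. Differentiating $\E f(S)=[af(b)+bf(-a)]/(a+b)$ gives
\[
\partial_a\E f(S)=\frac{b}{(a+b)^2}\int_{-a}^b(b-x)f''(x)\,dx,\qquad
\partial_b\E f(S)=\frac{a}{(a+b)^2}\int_{-a}^b(x+a)f''(x)\,dx .
\]
The Jacobian determinant of $\phi$ is therefore a positive multiple of a difference of centroids:
\begin{equation}\label{eq:det}
\det J_\phi=\frac{ab}{(a+b)^3}\Big(\int_{-a}^bc''\Big)\Big(\int_{-a}^bF''\Big)\big(m(P,\tau')-\bar m\big).
\end{equation}
At a maximizer with $a,b<1$, this determinant vanishes. Otherwise $\phi$ would be locally open, and the objective could be increased at the same rate. The next lemma restricts where it can vanish.

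\begin{lemma}\label{lem:jac}
Let $0<a<b<1$, $P\in[0,1)$ and $|\tau'|<1$, and let $\tau$ be as in \eqref{eq:skew}. If $m(P,\tau')=\bar m$, then $\tau'>0$. Moreover, $\tau'>\tau$ when $\rho\le24/25$, and $\tau'<\tau$ when $\rho=1$.
\end{lemma}

For $p\ge0.02$, an asymmetric encoder can thus be optimal only against a partner with a strictly larger skew. This cannot be true of both encoders.

\subsection{Each competitor overtakes the symmetric pair at most once}
The feasible set in \eqref{eq:R} does not depend on $p$. We can therefore fix a competitor and let the correlation vary.

\begin{lemma}\label{lem:cross}
Let $(S,T)$ be any feasible pair other than the symmetric one, and let
\[
G(\rho)\doteq\E\,g(\rho ST)-c(\rho st).
\]
If $G(\rho_1)\ge0$ for some $\rho_1\in(0,1)$, then $G(\rho)>0$ for all $\rho\in(\rho_1,1]$.
\end{lemma}

\subsection{Instability of the symmetric pair}
A second-order perturbation gives an explicit sufficient condition for symmetry breaking. It involves the increasing function
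\[
M(x)\doteq\frac{x}{(1-x^2)\artanh x},\qquad0<x<1 .
\]

\begin{lemma}\label{lem:unstable}
Let $z\doteq\rho st$. The symmetric pair is not optimal if
\begin{equation}\label{eq:test}
\big(M(z)-1\big)^2>z^2\big(M(s)-M(z)\big)\big(M(t)-M(z)\big).
\end{equation}
When $\rho=1$, this condition holds for all $s,t\in(0,1)$.
\end{lemma}

These lemmas combine into our main result.

\begin{theorem}\label{thm:main}
For all $C_u,C_v\in(0,\log2)$ there is a threshold $\theta=\theta(C_u,C_v)\in(0,0.02]$ with the following properties.
\begin{enumerate}
\item If $\theta\le p<1/2$, then \eqref{eq:WO} holds. If moreover $p>\theta$, the symmetric pair is the only maximizer.
\item If $0<p<\theta$, the symmetric pair is strictly suboptimal. Every maximizer is a pair of binary channels with $a,b,a',b'<1$ and $(b-a)(b'-a')>0$.
\item If $p=0$, the symmetric pair is strictly suboptimal. Every maximizer is a pair of binary channels with $b=b'=1$ or $a=a'=1$.
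\end{enumerate}
\end{theorem}

Recall that $T=-\E[Y\mid V]$. In the second regime, the more reliable output of $U$ and the more reliable output of $V$ thus point to opposite source symbols, and neither encoder is a Z-channel. In the third regime the encoders are oppositely oriented Z-channels. That case is Pichler's theorem \cite{pichler}, which we include to complete the picture.

\section{Tightness of the bounds}\label{sec:tight}

\subsection{The largest threshold}
Take $s=t=0.7$, which corresponds to rates of about $0.27$ nats, and $p=0.015$. Then $z=0.4753$. From $\artanh0.7=0.86730\ldots$ and $\artanh z=0.51689\ldots$, we get $M(s)<1.5826$ and $M(z)>1.1878$. Hence
\[
0<z\big(M(s)-M(z)\big)<0.4753\times0.3948<0.1877<M(z)-1 .
\]
Condition \eqref{eq:test} holds, so $\theta>0.015$ at these rates.

\begin{corollary}
Let $p^\star\doteq\sup\theta(C_u,C_v)$. For $p\in[0,1/2]$, formula \eqref{eq:WO} holds at all rates in $[0,\log2]^2$ if and only if $p\ge p^\star$. Moreover, $0.015<p^\star\le0.02$.
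\end{corollary}
\begin{proof}
If $p=1/2$ or a rate is zero, both sides of \eqref{eq:WO} vanish. If a rate equals $\log2$, the identity encoder is optimal on that side by data processing, and \eqref{eq:WO} is Mrs.\ Gerber's Lemma \cite{wz}. The other cases follow from Theorem~\ref{thm:main} and the example above.
\end{proof}

\subsection{Small rates}
The local condition \eqref{eq:test} is not necessary, so local analysis alone does not determine the threshold. For the Z-channel $S\in\{-a,1\}$, we have $\E S^k=a(1+O(a))$ uniformly in $k\ge2$, and hence $C_u\sim a\log2$ as $a\to0$. As both rates tend to zero, the pair with $b=b'=1$ and the symmetric pair respectively achieve
\[
\Big(\frac{g(\rho)}{\log^22}+o(1)\Big)C_uC_v\qquad\text{and}\qquad\big(2\rho^2+o(1)\big)C_uC_v .
\]
At $\rho=0.99$, the two constants are $1.964\ldots$ and $1.9602$. Thus $\theta>0.005$ at all sufficiently small rates. On the other hand, $M(x)=1+\frac23x^2+O(x^4)$. When $s=t\to0$, the ratio of the left side of \eqref{eq:test} to the right side tends to $\rho^2<1$, so the local test fails there.

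\section{Conclusion}\label{sec:concl}
We showed that the binary double-sided Information Bottleneck has exactly one symmetry-breaking transition at every nontrivial pair of rates, and we determined the function at all rates for $p\ge0.02$. The main tool is the Jacobian of a Jensen--Shannon joint range, used here to compare the skews of two encoders that are best responses to each other. We have not determined $p^\star$ within the window \eqref{eq:window}, nor a closed form for $\theta$ or for $R$ when $0<p<\theta$. Our statements concern the single-letter function \eqref{eq:R} and give no converse for block codes.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:binary}}\label{app:binary}
Let $(S,T)$ be a maximizer. Its value is at least $c(\rho st)>0$, so neither variable is almost surely zero. In particular, $F$ is strictly convex.

Let $\Psi(\mu,C)$ be the maximum of $\E F(\tilde S)$ over variables $\tilde S\in[-1,1]$ with $\E\tilde S=\mu$ and $\E\,c(\tilde S)\le C$. This function is concave on $\{|\mu|\le1,\ C\ge c(\mu)\}$ and nondecreasing in $C$. At the interior point $(0,C_u)$, it has a supergradient $(\lambda_0,\lambda)$ with $\lambda\ge0$. For all $x\in[-1,1]$,
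\[
F(x)\le\Psi(x,c(x))\le\E F(S)+\lambda_0x+\lambda\big(c(x)-C_u\big).
\]
Averaging at $x=S$ shows that $\lambda(\E\,c(S)-C_u)=0$ and that $S$ almost surely maximizes
\[
K(x)\doteq F(x)-\lambda c(x)-\lambda_0x .
\]
If $\lambda=0$, strict convexity forces $|S|=1$, which contradicts $C_u<\log2$. Hence $\lambda>0$ and the rate constraint is an equality. On $(-1,1)$,
\begin{equation}\label{eq:K2}
K''(x)=\frac{r(x)-\lambda}{1-x^2},\qquad r(x)\doteq\E\Big[\rho^2T^2\,\frac{1-x^2}{1-\rho Tx}\Big].
\end{equation}
The second derivative of $(1-x^2)/(1-\eta x)$ is $-2(1-\eta^2)/(1-\eta x)^3$.

Suppose first that $0<\rho|T|<1$ with positive probability. Then $r$ is strictly concave. So $K$ is strictly convex on one open interval, possibly empty, and strictly concave on each of the at most two remaining pieces of $[-1,1]$. It has at most two maximizers. Being centered and nonzero, $S$ takes exactly two values $-a<0<b$.

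Otherwise, $\rho=1$ and $T\in\{-1,0,1\}$, so that $F=(\E T^2)\,c$. Replacing $S$ by $\pm s$ then gives another maximizer. The previous case, with the roles exchanged, shows that $T$ takes two values. Thus $|T|=1$, which contradicts $C_v<\log2$.

Finally, if $\rho<1$, then $F'$ is bounded while $c'(x)=\artanh x\to\pm\infty$ as $x\to\pm1$. The endpoints then do not maximize $K$. The same arguments apply to $T$. \qed

\subsection{Proof of Lemma~\ref{lem:jac}}
We first record three properties of the Langevin function $L(A)\doteq\coth A-1/A$.

\begin{lemma}\label{lem:L}
On $(0,\infty)$:
\begin{enumerate}
\item[(a)] $L(A)/A$ is strictly decreasing;
\item[(b)] $L(A)/\tanh(A/2)$ is increasing, so $L$ is strictly increasing;
\item[(c)] $(1+\cosh A)^{4/15}L(A)/A$ is increasing.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The partial fraction expansion of $\coth$ gives $L(A)/A=\sum_{j\ge1}2/(A^2+\pi^2j^2)$.

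(b) The ratio equals $(A\cosh A-\sinh A)/(A(\cosh A-1))$. This is the mean of $2j/(2j+1)$ over $j\ge1$, with weights proportional to $A^{2j}/(2j)!$. Its derivative is the covariance of the increasing sequences $2j/(2j+1)$ and $2j/A$, which is positive.

(c) The logarithmic derivative is
\[
\frac{A\sinh A}{A\cosh A-\sinh A}-\frac2A-\coth A+\frac4{15}\,\frac{\cosh A-1}{\sinh A}.
\]
Multiplying it by $15A\sinh A\,(A\cosh A-\sinh A)>0$ gives
\[
(2A^2+15)\cosh2A-\tfrac{19}2A\sinh2A-4A^2\cosh A+4A\sinh A-13A^2-15 .
\]
This even function has no terms of order $0$ or $2$. For even $n\ge4$, the coefficient of $A^n/n!$ is
\[
2^{n-2}(2n^2-21n+60)-4n(n-2).
\]
It is zero for $n=4$ and $n=6$. For $n\ge8$, it is at least $20\cdot2^{n-2}-4n(n-2)>0$.
\end{proof}

Define $\Lambda$ on $[1,\infty)$ by $\Lambda(\cosh A)\doteq\sinh A/A$, with $\Lambda(1)=1$. Then
\begin{equation}\label{eq:Lambda}
\Lambda'(\cosh A)=L(A)/A ,
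\end{equation}
so $\Lambda$ is strictly concave by Lemma~\ref{lem:L}(a). We now treat the case $P=0$, from which the constant $24/25$ arises.

\begin{lemma}\label{lem:P0}
If $0<a<b<1$ and $0<\rho\le24/25$, then $m(0,\tau)<\bar m$.
\end{lemma}
\begin{proof}
Write $x=\delta+\ell\xi$ with $\delta\doteq(b-a)/2$, $\ell\doteq(a+b)/2$ and $\xi\in[-1,1]$. We compare the two centroids in the coordinate $\xi$. Let
\[
q\doteq\frac{1-\ell^2-\delta^2}{1-\delta^2},\qquad
\kappa\doteq\frac{2\ell\delta}{1-\ell^2-\delta^2},\qquad
\omega\doteq\Big(\frac{2q}{1+q}\Big)^{4/15}.
\]
Since $\ell+\delta<1$, all three numbers lie in $(0,1)$. We show that $L(\artanh(\omega\kappa))$ separates the centroids.

\emph{Step 1: the centroid of $1/(1-\tau x)$.} This function is proportional to $1/(1-\kappa_0\xi)$, where $\kappa_0\doteq\tau\ell/(1-\tau\delta)>0$. Direct integration gives
\[
\frac{m(0,\tau)-\delta}{\ell}=\frac1{\kappa_0}-\frac1{\artanh\kappa_0}=L(\artanh\kappa_0).
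\]
Using $ab=\ell^2-\delta^2$ and $\ell^2=(1-q)(1-\delta^2)$, we find
\[
\kappa_0=\frac{2\rho\ell\delta}{1-\delta^2-\rho^2\ell^2+(1-\rho)^2\delta^2}
\le\frac{\rho q\kappa}{1-\rho^2(1-q)}
\le\frac{q\kappa}{\frac{49}{600}+\frac{24}{25}q},
\]
where the last step uses monotonicity in $\rho$. The number $\mu\doteq1.046$ satisfies $\mu^4<1.1971$ and $\mu^{-11}<0.61$. By the weighted inequality of arithmetic and geometric means,
\[
\frac q\omega=(\mu^4q)^{11/15}\Big(\mu^{-11}\frac{1+q}2\Big)^{4/15}
\le\frac{11}{15}\mu^4q+\frac2{15}\mu^{-11}(1+q)
<0.0814+0.9593\,q<\frac{49}{600}+\frac{24}{25}q .
\]
Hence $\kappa_0<\omega\kappa$, and
\begin{equation}\label{eq:step1}
\frac{m(0,\tau)-\delta}\ell<L(\artanh(\omega\kappa)).
\end{equation}

\emph{Step 2: the centroid of $1/(1-x^2)$.} We have $\bar m=D/\Sigma$, where
\[
\Sigma\doteq\artanh a+\artanh b,\qquad D\doteq\frac12\log\frac{1-a^2}{1-b^2}>0 .
\]
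With $N\doteq\sqrt{(1-a^2)(1-b^2)}$,
\[
N\cosh\Sigma=1+\ell^2-\delta^2,\quad N\sinh\Sigma=2\ell,\quad N\cosh D=1-\ell^2-\delta^2,\quad N\sinh D=2\ell\delta .
\]
These identities give $\tanh D=\kappa$, $\frac12(\cosh D+\cosh\Sigma)=\cosh D/q$, and
\[
\frac{\bar m-\delta}\ell=D\,\frac{\Lambda(\cosh\Sigma)-\Lambda(\cosh D)}{\cosh\Sigma-\cosh D}.
\]
The right-hand side is the average of $D\Lambda'(y)$ over $y\in[\cosh D,\cosh\Sigma]$. On this interval, \eqref{eq:Lambda} and Lemma~\ref{lem:L}(c) give
\[
D\Lambda'(y)\ge L(D)\Big(\frac{1+\cosh D}{1+y}\Big)^{4/15}.
\]
This lower bound is convex in $y$. With $n\doteq1/\cosh D$, Jensen's inequality yields
\begin{equation}\label{eq:step2}
\frac{\bar m-\delta}\ell\ge L(D)\Big(\frac{1+n}{n+1/q}\Big)^{4/15}.
\end{equation}

\emph{Step 3: comparison.} Let $\nu\doteq\sqrt{1-\omega^2\kappa^2}=\sqrt{1-\omega^2+\omega^2n^2}$, so that $\nu\ge n$. By Lemma~\ref{lem:L}(b) and the identity $\tanh(A/2)=\tanh A/(1+1/\cosh A)$,
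\begin{equation}\label{eq:step3}
L(\artanh(\omega\kappa))\le L(D)\,\omega\,\frac{1+n}{1+\nu}.
\end{equation}
In view of \eqref{eq:step1}--\eqref{eq:step3}, it remains to prove that
\[
H(n)\doteq\log(1+\nu)-\tfrac{11}{15}\log(1+n)-\tfrac4{15}\log(n+1/q)\ge\log\omega .
\]
Keep $q$ fixed and let $n$ range over $(0,1]$. We have $H(1)=\log\omega$, and
\[
H'(n)=\frac{\omega^2n}{\nu(1+\nu)}-\frac{11}{15(1+n)}-\frac{4q}{15(1+nq)}
\le\frac{\omega^2-\frac{11}{15}-\frac4{15}q}{1+n}.
\]
Since $2q/(1+q)\le\sqrt q$, we have $\omega^2\le q^{4/15}\le\frac{11}{15}+\frac4{15}q$. Thus $H'\le0$ and $H(n)\ge H(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jac}]
The function whose centroid is $m(P,\eta)$ can be written as
\[
\frac1{(1-Px^2)(1-\eta j(x))},\qquad j(x)\doteq\frac{(1-P)x}{1-Px^2},
\]
and $j$ is strictly increasing. For $\eta_2>\eta_1$, the ratio of the two corresponding functions is strictly increasing in $x$. Hence $m(P,\eta)$ is strictly increasing in $\eta$.

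Let $\tau_1\doteq(b-a)/(1-ab)$ be the value of $\tau$ at $\rho=1$, so that $0<\tau\le\tau_1$. It suffices to prove
\begin{equation}\label{eq:three}
m(P,0)<\bar m,\qquad m(P,\tau_1)>\bar m,\qquad m(P,\tau)<\bar m\ \text{ if }\rho\le24/25 .
\end{equation}
Fix $\eta\in[0,\tau_1]$ and define
\[
r_\eta(x)\doteq\frac{1-x^2}{1-\eta x},\qquad
\chi(y)\doteq\frac y{Py+1-P},\qquad
\Gamma(y)\doteq\int_{[-a,b]\cap\{r_\eta>y\}}\frac{x-\bar m}{1-x^2}\,dx .
\]
Then $m(P,\eta)$ is the centroid of $\chi(r_\eta(x))/(1-x^2)$. Since $\chi(0)=0$, Fubini's theorem shows that
\begin{equation}\label{eq:layer}
m(P,\eta)-\bar m\quad\text{has the sign of}\quad\int_0^\infty\chi'(y)\Gamma(y)\,dy .
\end{equation}
Note that $\chi'$ is positive and nonincreasing.

To find the sign of $\Gamma$, write $x=\tanh\varphi$, $a=\tanh\alpha$, $b=\tanh\beta$ and $\eta=\tanh2\gamma$. The measure $dx/(1-x^2)$ becomes $d\varphi$ on $[-\alpha,\beta]$. As $\tau_1=\tanh(\beta-\alpha)$, we have $0\le\gamma\le(\beta-\alpha)/2$. Moreover,
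\[
r_\eta=\frac{2\cosh2\gamma}{\cosh2\gamma+\cosh(2\varphi-2\gamma)} .
\]
A nonempty level set is therefore of the form $(\gamma-d,\gamma+d)\cap[-\alpha,\beta]$, with $d$ decreasing in $y$. Let $\mu(d)$ be the average of $\tanh$ over this set. Then $\Gamma(y)$ has the sign of $\mu(d)-\bar m$. Put $d_0\doteq\gamma+\alpha$, so that $d_0\le\beta-\gamma$.
\begin{itemize}
\item For $d\le d_0$, the set is symmetric about $\gamma$, and
\[
\mu(d)=\frac1d\int_0^d\frac{\sinh2\gamma}{\cosh2\gamma+\cosh2\varphi}\,d\varphi .
\]
This is zero if $\gamma=0$, and strictly decreasing in $d$ if $\gamma>0$.
\item For $d\ge d_0$, the set is an initial segment of $[-\alpha,\beta]$, so $\mu(d)\le\bar m$.
\end{itemize}

If $\eta=0$, then $\bar m>0$ implies that $\Gamma\le0$, strictly on an interval. If $\eta=\tau_1$, the set is the whole interval for $d\ge d_0$, so $\Gamma\ge0$, strictly on an interval. By \eqref{eq:layer}, this proves the first two claims in \eqref{eq:three}.

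Finally, let $\eta=\tau$ and $\rho\le24/25$. The values of $d$ with $\mu(d)>\bar m$ form an initial interval, possibly empty. Hence there is $y_1$ such that $\Gamma\le0$ on $(0,y_1)$ and $\Gamma\ge0$ on $(y_1,\infty)$. It follows that
\[
\int_0^\infty\chi'(y)\Gamma(y)\,dy\le\chi'(y_1)\int_0^\infty\Gamma(y)\,dy .
\]
The last integral is negative, by Lemma~\ref{lem:P0} and \eqref{eq:layer} with $P=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cross}}
Let $W\doteq ST$ and $w\doteq st$. The power series of $c$ shows that $y\mapsto c(\sqrt y)$ is increasing and strictly convex. By Jensen's inequality, $\E S^2\le s^2$, with equality only if $|S|=s$ almost surely. The same holds for $T$. Since the pair is not the symmetric one, $\E W^2<w^2$.

We have $G(0)=G'(0)=0$, and for $\rho\in(0,1)$,
\[
G''(\rho)=\E\frac{W^2}{1-\rho W}-\frac{w^2}{1-\rho^2w^2}.
\]
We use the algebraic identity
\[
(1-\rho^2w^2)^2W^2=(1-\rho^2W^2)(W^2-\rho^2w^4)+\rho^2(W^2-w^2)^2 .
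\]
Dividing it by $1-\rho W$, taking expectations and using $\E W=0$ gives
\[
\frac{(1-\rho^2w^2)^2}{\rho}\,G''(\rho)
=\frac{\E W^2-w^2}{\rho}+\E W^3+\E\Big[(W^2-w^2)^2\frac{\rho}{1-\rho W}\Big].
\]
The first term on the right increases strictly from $-\infty$. The last term is nondecreasing, because $\rho/(1-\rho W)$ has derivative $(1-\rho W)^{-2}$. So there is $\rho_0\in(0,1]$ such that $G$ is strictly concave on $[0,\rho_0]$ and strictly convex on $[\rho_0,1]$.

In particular, $G<0$ on $(0,\rho_0]$. If $G(\rho_1)\ge0$, then $\rho_1>\rho_0$ and $G(\rho_1)>G(\rho_0)$. Convexity then gives $G(\rho)>G(\rho_1)\ge0$ for all $\rho\in(\rho_1,1]$. \qed

\subsection{Proof of Lemma~\ref{lem:unstable}}
For small $\sigma$, let $\zeta_\sigma$ be the centered variable with values $\sigma\pm1$. Its moments are
\[
\E\zeta_\sigma^k=\frac{1-\sigma^2}2\big[(1+\sigma)^{k-1}+(-1)^k(1-\sigma)^{k-1}\big]
=\begin{cases}1+\frac12k(k-3)\sigma^2+O(\sigma^4),&k\text{ even},\\(k-1)\sigma+O(\sigma^3),&k\text{ odd}.\end{cases}
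\]
Let $S\doteq\ell(\sigma)\zeta_\sigma$, where $\ell(\sigma)$ is chosen near $s$ so that $\E\,c(S)=c(s)$. By the implicit function theorem, $\ell$ is even and analytic. Since $s,t<1$, the series below converge uniformly in a complex neighborhood of $\sigma=0$ and may be expanded term by term. We use the sums
\[
\sum_{k\ge2\text{ even}}\frac{x^k}{k-1}=x\artanh x,\qquad
\sum_{k\ge2\text{ even}}x^k=M(x)\,x\artanh x,
\]
\[
\sum_{k\ge3\text{ odd}}\frac{k-1}kx^k=(M(x)-1)\artanh x .
\]
The rate constraint gives $\ell(\sigma)=s\,[1+(1-M(s)/2)\sigma^2+O(\sigma^4)]$. Hence
\[
\E S^k=\begin{cases}s^k\big[1+\frac k2(k-1-M(s))\sigma^2\big]+O(\sigma^4),&k\text{ even},\\(k-1)s^k\sigma+O(\sigma^3),&k\text{ odd}.\end{cases}
\]
Define $T$ in the same way from $t$ and $\sigma'$. Summing $\rho^k\,\E S^k\,\E T^k/(k(k-1))$ over $k\ge2$ gives
\begin{multline*}
\MI{U;V}=c(z)+\frac{\artanh z}2\Big[2(M(z)-1)\sigma\sigma'-z(M(s)-M(z))\sigma^2\\
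-z(M(t)-M(z))\sigma'^2\Big]+o(\sigma^2+\sigma'^2).
\end{multline*}
Under \eqref{eq:test}, the quadratic form in brackets is indefinite, so the symmetric pair is not optimal.

Now let $\rho=1$, so that $z=st$. For $x=\tanh A$, we have $M(x)=\Lambda(\cosh2A)$ and
\[
\frac{1-x^2}{x^2}\big(M(x)-1\big)=2\,\frac{\Lambda(\cosh2A)-\Lambda(1)}{\cosh2A-1}.
\]
This is strictly decreasing in $x$, because $\Lambda$ is strictly concave. Comparing $x=z$ with $x=s$ gives $(1-z^2)(M(z)-1)>t^2(1-s^2)(M(s)-1)$, or equivalently
\[
(1-t^2)\big(M(z)-1\big)>t^2(1-s^2)\big(M(s)-M(z)\big).
\]
The same holds with $s$ and $t$ exchanged. All sides are positive, and the product of the two inequalities is \eqref{eq:test}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Consider a maximizer, written as in Lemma~\ref{lem:binary}, with $a,b,a',b'<1$. The determinant \eqref{eq:det} vanishes, so Lemma~\ref{lem:jac} applies if $a<b$. If $a>b$, it applies to the maximizer $(-S,-T)$. Consequently,
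\begin{equation}\label{eq:impl}
\tau\ne0\quad\Longrightarrow\quad\tau\tau'>0\quad\text{and}\quad
\begin{cases}|\tau'|>|\tau|&\text{if }\rho\le24/25,\\|\tau'|<|\tau|&\text{if }\rho=1.\end{cases}
\end{equation}
The same implication holds with $\tau$ and $\tau'$ exchanged. If $\rho\le24/25$ or $\rho=1$, the two implications force $\tau=\tau'=0$. As both rate constraints are equalities, the maximizer is then the symmetric pair.

\emph{Part 1.} Let $\mathcal A$ be the set of $\rho\in(0,1]$ at which the symmetric pair is optimal. By Lemma~\ref{lem:binary} and the preceding paragraph, $24/25\in\mathcal A$. By Lemma~\ref{lem:unstable}, $1\notin\mathcal A$. The set $\mathcal A$ is closed in $(0,1]$, being the intersection of the sets $\{G\le0\}$ over all competitors.

Let $\rho\in\mathcal A$ and $0<\rho_1<\rho$. By Lemma~\ref{lem:cross}, every competitor has $G(\rho_1)<0$, so the symmetric pair is the only maximizer at $\rho_1$. Therefore $\mathcal A=(0,\rho^\star]$ with $24/25\le\rho^\star<1$. We set $\theta\doteq(1-\rho^\star)/2\in(0,0.02]$.

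\emph{Part 2.} If $0<p<\theta$, then $\rho\notin\mathcal A$. By Lemma~\ref{lem:binary}, every maximizer has $a,b,a',b'<1$. It is not the symmetric pair, so one of the skews is nonzero. Then \eqref{eq:impl} gives $\tau\tau'>0$, that is, $(b-a)(b'-a')>0$.

\emph{Part 3.} If $p=0$, the symmetric pair is not optimal. By the first paragraph, one of $a,b,a',b'$ equals $1$. After exchanging the encoders or changing both signs, we may assume that $b'=1$. Then $a'<1$, since $C_v<\log2$. The function $r$ in \eqref{eq:K2} equals $a'(1+x)/(1+a'x)$, which is strictly increasing. Hence $K$ is strictly concave on an initial interval and strictly convex on the rest. It has two maximizers, so the larger one is the endpoint $1$. Thus $b=1$. \qed

\end{document}
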